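# Rank Survives the Softmax: Characterizing Chain-of-Thought Length under Soft Attention

Claude

*Autonomous unpublished manuscript*

## Abstract

The number of Chain-of-Thought (CoT) steps that a single-layer hard-attention decoder needs to compute a function equals the function's Ehrenfeucht–Haussler rank. Whether this characterization extends to softmax attention was left open. We resolve the question for decoders that tolerate small numerical errors: it extends up to a polynomial, and a polynomial loss is necessary. If a softmax decoder with $H$ heads computes a total function on $\Sigma^n$ in $T$ steps with tolerance $\varepsilon$, then the function has rank $O((TH\varepsilon^{-2}\log(n|\Sigma|))^3)$. The bound does not depend on the embedding dimension, the attention scores or the feed-forward network. Conversely, rank-many steps always suffice, and some functions of rank $\Omega(T^2)$ need only $T$ steps. For Boolean inputs, we also prove a cubic bound for decoders that sample their tokens. Boolean functions with short softmax chains are consequently PAC learnable in quasi-polynomial time from answers alone. The same argument lowers the exponent relating deterministic and randomized decision tree size from four to three.

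## 1 Introduction

Chain-of-thought lets a Transformer spend additional decoding steps on a problem (Wei et al., 2022), and the number of steps is now studied as a computational resource (Merrill and Sabharwal, 2024; Li et al., 2024). In one setting this resource is understood for every function. Barceló, Kozachinskiy and Steifer (2025) prove that a single-layer, single-head decoder with hard attention needs exactly $\mathrm{rk}(f)$ steps to compute $f$. Here $\mathrm{rk}$ is the rank that Ehrenfeucht and Haussler (1989) introduced for learning decision trees. They leave open the extension to soft attention, the mechanism used in practice.

There is an immediate obstacle. A hard head retrieves one token, whereas a softmax head averages all of them. In exact arithmetic, one average decides majority, whose rank is linear in the input length $n$. That computation relies on resolving differences of order $1/n$, so we ask what remains possible when head outputs are accurate only to within $\varepsilon$. Even then, one softmax step estimates the fraction of ones in the input, which takes a hard head $\Omega(n)$ steps. A step-by-step simulation is therefore impossible.

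We show that rank nevertheless governs softmax decoders on *total* functions, meaning functions defined on all of $\Sigma^n$. Let $\mathrm{soft}_{H,\varepsilon}(f)$ be the least number of steps with $H$ heads and tolerance $\varepsilon\le 1/4$. Then

$$
\Omega\!\left(\frac{\varepsilon^2\,\mathrm{rk}(f)^{1/3}}{H\log(n|\Sigma|)}\right)\;\le\;\mathrm{soft}_{H,\varepsilon}(f)\;\le\;\mathrm{rk}(f).
$$

In particular, for fixed $H$, $\varepsilon$ and $\Sigma$, a function has a polylogarithmic softmax chain if and only if it has polylogarithmic rank.

The proof treats the attention weights of a run as a certificate for its answer. From them we sample a product set that contains the input and is likely to exclude any given input with a different answer. These sets have short descriptions. We then show that every total function with such certificates has small rank, however hard the certificates are to find.

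Our **contributions** are as follows.

- We characterize the CoT length of error-tolerant single-layer softmax decoders by rank, up to a cubic relation and logarithmic factors, over every finite alphabet (Theorem 5). For Boolean inputs, we prove a corresponding bound for sampled decoding (Theorem 6).
- We show that softmax can save a quadratic number of steps on a total function, even with one head and constant tolerance (Theorem 9). Dependence on $n$ can be removed in bounded dimension, but not in general (Propositions 7 and 10).
- We obtain distribution-free learning of these decoders without CoT supervision (Corollary 8). We also improve the fourth-power derandomization of decision tree size by Chattopadhyay et al. (2023) to a third power (Corollary 4).

**Organization.** Section 2 defines rank and separating systems, and Section 3 defines the decoders. Section 4 states the results with proof sketches, and Section 5 concludes. The appendices contain complete proofs.

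**Related Works.** Communication arguments give lower bounds for softmax decoders on particular tasks, with a dependence on dimension and precision (Peng et al., 2024; Chen et al., 2024). Bounds without these dependencies are known for hard attention (Barceló et al., 2025; Amiri et al., 2025). Our combinatorial argument builds on Nisan (1991), Ehrenfeucht and Haussler (1989), and Chattopadhyay et al. (2023). Appendix A gives a fuller comparison.

## 2 Rank and Separating Systems

### 2.1 Assignment queries and rank

Throughout, $f:\Sigma^n\to O$ is total, $\Sigma$ and $O$ are finite, and $|\Sigma|\ge2$. A *literal* is a pair $(i,\sigma)\in[n]\times\Sigma$. It is *true* on $x$ if $x_i=\sigma$. We write $L=n|\Sigma|$ for the number of literals.

An *assignment query* specifies an ordering of the literals and returns the first true one. Following Barceló et al. (2025), $\mathrm{rk}(f)$ is the least depth of a decision tree that computes $f$ with assignment queries. One such query can read any chosen letter, so $\mathrm{rk}(f)\le n$.

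For Boolean functions, this is the Ehrenfeucht–Haussler rank (Barceló et al., 2025, Proposition 1). That rank is the minimum, over ordinary decision trees for $f$, of the following quantity at the root. A leaf has rank $0$, and a node with children of ranks $r_0,r_1$ has rank $\max\{r_0,r_1,\min(r_0,r_1)+1\}$.

We use the following reformulation, which also appears in their work.

**Lemma 1.** *Suppose a finite decision tree computes $f$ by asking whether individual literals are true, and every path has at most $r$ YES answers. Then $\mathrm{rk}(f)\le r$.*

### 2.2 Boxes and separating systems

A *box* is a nonempty product set $D=D_1\times\cdots\times D_n\subseteq\Sigma^n$. It is *monochromatic* if $f$ is constant on it. That constant is its *color*.

**Definition (Separating system).** Let $M\ge2$ and $0<\gamma\le1$. An *$(M,\gamma)$-separating system* for $f$ consists of a family $\mathcal C$ of at most $M$ boxes and, for each input $x$, a distribution $\alpha_x$ on members of $\mathcal C$ containing $x$. We require

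$$
\Pr_{D\sim\alpha_x}[y\notin D]\ge\gamma\qquad\text{whenever }f(y)\ne f(x). \tag{1}
$$

The system is *nested* if, for every $x$ and $i$, the sets $D_i$ with $D\in\operatorname{supp}\alpha_x$ form a chain under inclusion.

The boxes in $\mathcal C$ need not be monochromatic. When $|\Sigma|=2$, every system is nested, because $D_i$ is either $\{x_i\}$ or $\Sigma$.

## 3 Softmax Decoders and CoT

**Softmax Attention.** The prompt $x$ is embedded as $p(1,x_1),\dots,p(n,x_n)\in\mathbb R^d$, where $p$ is arbitrary. At step $t$, the context consists of these vectors and the *thoughts* $c_0,\dots,c_{t-1}\in\mathbb R^d$, with $c_0$ fixed. Head $h\in[H]$ has matrices $Q_h,K_h,V_h\in\mathbb R^{d\times d}$ and outputs

$$
a_{t,h}=\frac{\sum_u \exp\langle K_hu,Q_hc_{t-1}\rangle\,V_hu}{\sum_u\exp\langle K_hu,Q_hc_{t-1}\rangle},
$$

where $u$ ranges over the context. Norms are Euclidean. To fix the scale, we require $\|V_hu\|\le1$ for every vector $u$ that can occur in a context. The scores are unrestricted.

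**Single-Layer Decoder.** The next thought is

$$
c_t=F_t(c_0,\dots,c_{t-1};a_{t,1},\dots,a_{t,H}).
$$

After $T$ steps, the answer is a function of the thoughts. The maps $F_t$ are arbitrary, so they may include residual connections, normalization, feed-forward networks and greedy token selection. All parameters may depend on $n$.

**Definition (Computation with tolerance).** Let $0<\varepsilon\le1$. In an *$\varepsilon$-run* on $x$, each head output is replaced by a vector within distance $\varepsilon$ before $F_t$ is applied. The decoder *computes $f$ with tolerance $\varepsilon$* if every $\varepsilon$-run on every $x$ answers $f(x)$. The least number of steps of such a decoder with $H$ heads is $\mathrm{soft}_{H,\varepsilon}(f)$.

For example, consider greedy decoding in which perturbing the heads changes each logit by at most $\Lambda\sum_h\|a_h-a_h'\|$. If the winning logit always leads by more than $2\Lambda H\varepsilon$, the decoder has tolerance $\varepsilon$.

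**Sampled Decoder.** A sampled decoder draws each token from a finite vocabulary $\Gamma$. The token's distribution depends on the earlier tokens and the exact head outputs. Each thought, and the final answer, is an arbitrary function of the tokens drawn so far.

For $\Lambda\ge1$, the decoder is *$\Lambda$-smooth* if, for every history, changing the head outputs from $(a_h)$ to $(a'_h)$ changes the token distribution by at most $\Lambda\sum_h\|a_h-a'_h\|$ in total variation. Temperature sampling from Lipschitz logits is an example. The decoder computes $f$ if it answers correctly with probability at least $2/3$ on every input. No tolerance is required in this model.

**Stability of a Head.** Fix a history and a head. Let $w(i,\sigma)>0$ be the exponentiated score of $p(i,\sigma)$, and let $b>0$ be the sum of the exponentiated scores of the thoughts. The normalizer is $W(x)=b+\sum_iw(i,x_i)$. Write $a(x)$ for the head output on prompt $x$ with this history.

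**Lemma 2.** *For all inputs $x,y$,*

$$
\|a(x)-a(y)\|\le\frac{2}{W(x)}\sum_{i:\,x_i\ne y_i}\bigl(w(i,x_i)+w(i,y_i)\bigr).
$$

## 4 Main Results

Section 4.1 gives the combinatorial theorem, and Section 4.2 applies it to decoders. Section 4.3 shows which losses are unavoidable. All implicit constants are absolute.

### 4.1 Results on Separating Systems

**Theorem 3.** *If $f$ has a nested $(M,\gamma)$-separating system, then*

$$
\mathrm{rk}(f)=O(\gamma^{-3}\log^3M).
$$

*Proof Sketch.* Every input lies in a monochromatic intersection of $O(\gamma^{-2}\log M)$ boxes of the system. This gives a monochromatic cover of size $N$ with $\log N=O(\gamma^{-2}\log^2M)$.

We then ask about literals, tracking the pairs of differently colored boxes that remain possible. Using the separating system a second time, we find a literal whose truth eliminates an $\Omega(\gamma/\log M)$ fraction of these pairs. Hence $O(\gamma^{-1}\log M\log N)$ YES answers suffice (Appendix C). ∎

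**Corollary 4.** *Suppose a distribution over decision trees with at most $s\ge2$ leaves computes $f:\{0,1\}^n\to\{0,1\}$ with error at most $1/3$ on every input. Then $\mathrm{rk}(f)=O(\log^3s)$, and $f$ has a deterministic decision tree with $(n+1)^{O(\log^3s)}$ leaves.*

Chattopadhyay et al. (2023) bound the logarithm of the deterministic size by $\log^4s\cdot\operatorname{polylog}n$. The exponent in Corollary 4 matches the one in Nisan's (1991) theorem for decision tree depth.

### 4.2 Rank Characterization of Softmax CoT

**Theorem 5.** *Let $f:\Sigma^n\to O$.*

1. *If a decoder with $H$ heads computes $f$ in $T$ steps with tolerance $\varepsilon$, then*
$$
\mathrm{rk}(f)=O\bigl((TH\varepsilon^{-2}\log L)^3\bigr).
$$
2. *A one-head decoder computes $f$ in $\mathrm{rk}(f)$ steps with tolerance $1/4$. Its update map is a ReLU network with one hidden layer.*

*Proof Sketch.* Round each head output to an average of $O(\varepsilon^{-2})$ value vectors. This leaves $\exp(O(TH\varepsilon^{-2}\log L))$ possible runs, in any dimension.

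If $f(y)\ne f(x)$, the rounded run on $x$ cannot be an $\varepsilon$-run on $y$. By Lemma 2, the positions where $x$ and $y$ differ must carry substantial attention weight. Sampling constraints according to these weights gives a nested separating system, and Theorem 3 applies. For the converse, large scores let softmax approximate an assignment query (Appendix D). ∎

Combined with the theorem of Barceló et al., part 1 replaces a softmax decoder by a one-head hard-attention decoder for the same function. The number of steps is polynomial in $T$, $H$, $1/\varepsilon$ and $\log L$. A similar conclusion holds for sampling.

**Theorem 6.** *If a $\Lambda$-smooth sampled decoder with $H$ heads and vocabulary $\Gamma$ computes $f:\{0,1\}^n\to O$ in $T$ steps, then*

$$
\mathrm{rk}(f)=O\bigl((T\log|\Gamma|+TH\Lambda\log(2n))^3\bigr).
$$

*Proof Sketch.* Couple the runs on two inputs with different answers. They must diverge with probability at least $1/3$. Smoothness and Lemma 2 give the same conclusion about attention weight as before, now on average over the run (Appendix D). ∎

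In bounded dimension, there is also a bound independent of the input length.

**Proposition 7.** *Under the hypothesis of Theorem 5(1), with embedding dimension $d$,*

$$
\mathrm{rk}(f)\le\lceil8/\varepsilon\rceil\,TH\,(1+4/\varepsilon)^{dHT}.
$$

Ehrenfeucht and Haussler (1989) show that Boolean functions of rank at most $r\ge1$ are PAC learnable under every distribution. For error $\xi$ and failure probability $\delta$, their running time is $n^{O(r)}\operatorname{poly}(1/\xi,\log(1/\delta))$. Substituting our bounds gives the following.

**Corollary 8.** *The Boolean functions computed by decoders with $T$ steps, $H$ heads and tolerance $\varepsilon$ are PAC learnable under every distribution, from input–answer pairs, in time*

$$
n^{O((TH\varepsilon^{-2}\log(2n))^3)}\operatorname{poly}(1/\xi,\log(1/\delta)).
$$

*If $d,T,H,\varepsilon$ are constants, they are learnable in polynomial time.*

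The learner does not need the embeddings or any intermediate thoughts. Theorem 6 gives an analogous guarantee for sampled decoders.

### 4.3 Separations between Soft and Hard Attention

**Theorem 9.** *For every $m\ge2$, there is a total Boolean function on $2m^3+8m^2$ variables with*

$$
\mathrm{soft}_{1,1/4}(f)\le11m\qquad\text{and}\qquad\mathrm{rk}(f)\ge m^2/2.
$$

*Proof Sketch.* The input describes a tournament on $m$ players, with a block of votes for each match. Each player has a key that excuses a limited set of unfavorable votes. The function asks whether some player has all of its unfavorable votes excused.

Such a player has a clear majority in every match, so one softmax step eliminates one candidate. Only the last candidate's key must be read. Against assignment queries, an adversary can keep each player viable until $m$ answers have involved that player (Appendix E). ∎

Thus the exponent $3$ in Theorem 5 cannot be replaced by any number below $2$, whatever power of $\log L$ is allowed. Some dependence on the input length is necessary as well.

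**Proposition 10.** *For infinitely many $n$, there is a total Boolean function on $n$ variables with $\mathrm{soft}_{1,1/4}(f)\le3$ and $\mathrm{rk}(f)=\Omega(\log n/\log\log n)$.*

**Remark (Necessity of the hypotheses).** Theorem 5(1) fails if any of its three main restrictions is removed.

- *Tolerance.* For odd $n$, majority has rank $(n+1)/2$ and takes one step with tolerance $\Theta(1/n)$.
- *Totality.* Distinguishing Hamming weight at most $n/4$ from weight at least $3n/4$ takes one step with constant tolerance, but $\Omega(n)$ assignment queries.
- *One layer.* The function $\bigvee_i(x_{2i-1}\wedge x_{2i})$ has rank $\Omega(n)$. Two layers compute it in one step: the first forms the conjunctions, and the second looks for a true one.

## 5 Conclusion

Rank determines the CoT length of error-tolerant single-layer softmax decoders on total functions, up to a polynomial and logarithmic factors. Averaging can save a quadratic number of steps, and it cannot save more than a cubic number, apart from those factors.

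The optimal exponent remains open. A second question is whether the exponential dependence in Proposition 7 can be made polynomial while keeping the bound independent of $n$. For two or more layers, the remark above shows that a different measure is needed.

## Limitations

Our bounds on the exponent do not match. Theorem 6 is proved only for Boolean inputs, because mixing over runs can destroy nestedness on larger alphabets. The decoders are non-uniform, as in the hard-attention characterization, and our constructions use an embedding dimension that grows with the simulated tree. Finally, correctness is required on every input. The results do not cover decoders that are reliable only on a particular data distribution.

## Appendix A. Related Works

**CoT length.** The closest result is the exact hard-attention characterization of Barceló et al. (2025). Amiri et al. (2025) prove CoT lower bounds for hard attention with several layers. For softmax, Peng et al. (2024) study iterated composition with one layer, and Chen et al. (2024) prove size lower bounds for composition with several layers. These arguments bound the communication that attention can carry, so they weaken as the dimension grows. We instead assume tolerance or smoothness and allow any dimension.

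Other recent work gives step hierarchies (Le et al., 2026), token lower bounds in a bandwidth-limited model (Tomlinson et al., 2026), and bounds on the number of heads in one layer (Rajaraman et al., 2026). Joshi et al. (2025) study learning with and without observed chains, and show that learning from answers alone can be computationally hard.

**Techniques.** Separating systems adapt randomized certificates (Aaronson, 2008) to count boxes rather than queries. Ehrenfeucht and Haussler (1989) turn small Boolean covers into decision trees, and Chattopadhyay et al. (2023) use that step after deriving a cover from a randomized tree. We follow this two-stage route. Lemma 11 adapts Nisan's (1991) argument about minimal sensitive blocks. The improved exponent comes from Lemma 12, whose progress bound depends on the size of the separating system and not on the larger cover. That lemma also handles arbitrary alphabets without loss.

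Lemma 2 is in the spirit of Hahn's (2020) sensitivity bound. We use Maurey's sampling argument (Pisier, 1981) and Newman's (1991) reduction of randomness. Approximating hard attention by large softmax scores is standard; see Yang et al. (2024). The tournament in Theorem 9 builds on the sink function used by Chattopadhyay, Mande and Sherif (2020).

## Appendix B. Proofs of the Preliminary Lemmas

**Proof of Lemma 1.** At an internal node, list the literals along the path that answers NO throughout. Ask an assignment query that places these literals first, in that order. Its answer identifies the first YES on the path, or shows that the path ends at its leaf without a YES. Each query therefore finishes the computation or reduces the maximum remaining number of YES answers. At an internal node this number is at least one, so $r$ queries suffice. ∎

**Proof of Lemma 2.** Write $w_u$ and $v_u$ for the weight and value of a context token $u$. Then

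$$
W(x)\bigl(a(x)-a(y)\bigr)=\sum_{u\text{ in the context of }x}w_u\bigl(v_u-a(y)\bigr).
$$

The corresponding sum over the context of $y$ is zero. Subtract it. The thoughts and the unchanged positions cancel. Each remaining term has norm at most $2w_u$, because $\|v_u\|\le1$ and $\|a(y)\|\le1$. ∎

## Appendix C. From Separating Systems to Rank

**Lemma 11.** *If $f$ has a nested $(M,\gamma)$-separating system, then $\Sigma^n$ is covered by at most $M^q$ monochromatic boxes, where $q=\lfloor\gamma^{-2}\ln M\rfloor+1$.*

**Proof.** Fix $x$. Call $C\in\mathcal C$ *exposed* if

$$
\Pr_{D\sim\alpha_x}[C\cap D=\varnothing]\ge\gamma^2.
$$

Draw $D^1,\dots,D^q$ independently from $\alpha_x$. The probability that some exposed box meets every $D^j$ is at most $Me^{-\gamma^2q}<1$. We may therefore choose them so that $D^*=\bigcap_jD^j$ is disjoint from every exposed box. The box $D^*$ contains $x$, and there are at most $M^q$ such intersections. It remains to prove that $D^*$ is monochromatic.

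Suppose it is not. Put $\pi_i(\sigma)=\Pr_{D\sim\alpha_x}[\sigma\notin D_i]$. Among the inputs $y\in D^*$ with $f(y)\ne f(x)$, choose one minimizing $\sum_i\pi_i(y_i)$. Define

$$
S_i=\{\sigma:\pi_i(\sigma)<\pi_i(y_i)\}.
$$

For each $D\in\operatorname{supp}\alpha_x$, nestedness gives two implications.

**(a)** If $y_i\in D_i$, then $S_i\subseteq D_i$. Indeed, let $\sigma\notin D_i$. Every member of the chain containing $\sigma$ contains $D_i$, and hence contains $y_i$. Thus $\pi_i(\sigma)\ge\pi_i(y_i)$.

**(b)** If $y_i\notin D_i$, then $D_i\subseteq S_i$. Indeed, let $\sigma\in D_i$. Every member of the chain containing $y_i$ contains $\sigma$. Moreover, $D$ has positive probability, and $D_i$ contains $\sigma$ but not $y_i$. Thus $\pi_i(\sigma)<\pi_i(y_i)$.

By (a), replacing $y_i$ by any $\sigma\in S_i$ gives an input in $D^*$. By minimality of $y$, this input has color $f(x)$. Applying (1) at $y$ gives

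$$
\Pr_{C\sim\alpha_y}[\sigma\notin C_i]\ge\gamma\qquad(\sigma\in S_i).
$$

For fixed $i$, these events form a chain, by nestedness at $y$. Consequently,

$$
\Pr_{C\sim\alpha_y}[C_i\cap S_i=\varnothing]\ge\gamma. \tag{2}
$$

Now draw $D\sim\alpha_x$ and $C\sim\alpha_y$ independently. With probability at least $\gamma$, some position has $y_i\notin D_i$. Conditional on such a $D$, statement (b) and (2) show that $C\cap D=\varnothing$ with probability at least $\gamma$.

Averaging over $C$, some $C\in\operatorname{supp}\alpha_y$ is exposed. But $y\in C\cap D^*$, a contradiction. ∎

**Lemma 12.** *Suppose $f$ has an $(M,\gamma)$-separating system. Let $R$ be a box. Let $\nu$ be a distribution on monochromatic boxes meeting $R$, under which every color has probability at most $1/2$. Then there are $i$ and $\sigma\in R_i$ such that*

$$
\Pr_{B\sim\nu}[\sigma\notin B_i]\ge\frac{\gamma}{4\ln M}.
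$$

**Proof.** Let $\eta$ be the maximum of the left side over $i$ and $\sigma\in R_i$. We have $\eta>0$, since otherwise boxes of different colors would all contain $R$.

Fix a point $o\in R$. For each $B$ in the support of $\nu$, fix a representative $r^B\in B\cap R$. Draw $z\in R$ with independent coordinates as follows. At position $i$, for each $B$ with $o_i\notin B_i$, choose the letter $r^B_i$ with probability $\nu(B)/(2\eta)$. These probabilities sum to at most $1/2$. With the remaining probability, choose $o_i$.

For $C\in\mathcal C$, define

$$
\varphi_i(C)=\eta\,\mathbf 1[o_i\notin C_i]+\Pr_{B\sim\nu}\bigl[o_i\notin B_i\text{ and }r_i^B\notin C_i\bigr],
\qquad
\varphi(C)=\sum_i\varphi_i(C).
$$

The construction gives $\Pr[z_i\notin C_i]\ge\varphi_i(C)/(2\eta)$. By independence,

$$
\Pr[z\in C]\le e^{-\varphi(C)/(2\eta)}.
$$

A union bound lets us fix $z\in R$ such that

$$
\varphi(C)\le2\eta\ln M\qquad\text{for every }C\in\mathcal C\text{ containing }z. \tag{3}
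$$

For each $B$, define $y^B\in B$ by

$$
y_i^B=
\begin{cases}
z_i&\text{if }z_i\in B_i,\\
o_i&\text{if }z_i\notin B_i\text{ and }o_i\in B_i,\\
r_i^B&\text{otherwise.}
\end{cases}
$$

Fix $C\in\mathcal C$ containing $z$, and consider the event $y_i^B\notin C_i$ for $B\sim\nu$.

- It cannot occur in the first case.
- In the second case, it requires $o_i\notin C_i$ and $z_i\notin B_i$. The latter has probability at most $\eta$, since $z_i\in R_i$.
- In the third case, it requires $o_i\notin B_i$ and $r_i^B\notin C_i$.

The event therefore has probability at most $\varphi_i(C)$. Summing over $i$ and using (3),

$$
\Pr_{B\sim\nu}[y^B\notin C]\le2\eta\ln M.
$$

On the other hand, $f(y^B)\ne f(z)$ with probability at least $1/2$. Drawing $C\sim\alpha_z$ independently and applying (1) gives $\Pr_{B,C}[y^B\notin C]\ge\gamma/2$. Hence $\gamma/2\le2\eta\ln M$. ∎

**Proof of Theorem 3.** Take the cover from Lemma 11, of size $N\le M^q$. We construct a tree that asks about individual literals.

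Let $R$ be the box of inputs consistent with the answers so far. A *conflict* is an unordered pair of differently colored boxes of the cover that both meet $R$. If there are no conflicts, $f$ is constant on $R$, and we stop.

Otherwise, let $\nu$ be the law of a uniformly random member of a uniformly random conflict. Each color has probability at most $1/2$. Ask about the literal $(i,\sigma)$ supplied by Lemma 12. Some box meeting $R$ excludes $\sigma$ at position $i$, so $R_i$ contains another letter. Both answers therefore leave a nonempty, strictly smaller box, and the tree is finite.

A NO answer creates no conflicts. A YES answer eliminates every box with $\sigma\notin B_i$, and hence at least a $\gamma/(4\ln M)$ fraction of the conflicts. Initially there are at most $N^2/2$ conflicts. The number of YES answers on any path is thus at most

$$
\left\lceil\frac{8\ln M\,\ln N}{\gamma}\right\rceil=O(\gamma^{-3}\log^3M).
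$$

Lemma 1 completes the proof. ∎

**Proof of Corollary 4.** We may assume that $f$ is nonconstant. If $f$ depends on a variable, consider two inputs that differ only there and have different colors. The random tree is correct on both with probability at least $1/3$, so it contains that variable with probability at least $1/3$. Each tree has fewer than $s$ internal nodes. Hence $f$ depends on at most $3s$ variables. Fix the others arbitrarily.

By Hoeffding's inequality and a union bound over the remaining inputs, there is a list of $O(s)$ trees of which at least $3/5$ are correct on each input. Let $\mathcal C$ consist of their reachable leaves, viewed as boxes. Let $\alpha_x$ choose the leaf containing $x$ in a uniformly random tree from the list.

If $f(x)\ne f(y)$, at least $1/5$ of the trees are correct on both inputs and so separate them. This is a nested $(O(s^2),1/5)$-separating system.

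The proof of Theorem 3 gives a tree with at most $r=O(\log^3s)$ YES answers on each path. It never repeats a Boolean variable. A leaf is determined by the steps at which YES was received, so there are at most $(n+1)^r$ leaves. ∎

## Appendix D. Decoders and Rank

### D.1 From attention weights to boxes

Let $\mathcal T$ be a finite set of runs, and put $k=TH$. Each $\tau\in\mathcal T$ fixes the history at every step. It therefore specifies, for $j\in[k]$, weights $w_{\tau,j}$, a constant $b_{\tau,j}$ and a normalizer $W_{\tau,j}$ as in Lemma 2. For $\lambda\ge1$, define

$$
S_\tau(x,y)=\lambda\sum_{j=1}^k\ \sum_{i:\,x_i\ne y_i}\frac{w_{\tau,j}(i,x_i)+w_{\tau,j}(i,y_i)}{W_{\tau,j}(x)}.
$$

**Lemma 13.** *Suppose each $x$ has a distribution $\mu_x$ on $\mathcal T$ such that*

$$
\mathbb E_{\tau\sim\mu_x}\min\{1,S_\tau(x,y)\}\ge\tfrac16\qquad\text{whenever }f(y)\ne f(x). \tag{4}
$$

*Then $f$ has an $(M,1/20)$-separating system with*

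$$
\log M=O(\log|\mathcal T|+\lambda k\log L).
$$

*The system is nested if every $\mu_x$ is a point mass, or if $|\Sigma|=2$.*

**Proof.** *Rounding the normalizers.* Fix $x$ and $\tau$. Let $w_j^*$ be the largest of the $n+1$ summands of $W_{\tau,j}(x)$. Choose an integer $e_j$ with $0\le e_j\le\log_2(n+1)$ such that $Z_j=2^{e_j}w_j^*$ satisfies

$$
W_{\tau,j}(x)/2<Z_j\le W_{\tau,j}(x).
$$

For fixed $\tau$ and $j$, there are at most $(L+1)^2$ possible values of $Z_j$ as $x$ varies. Put

$$
g(i,\sigma)=\lambda\sum_j\frac{w_{\tau,j}(i,\sigma)}{Z_j}.
$$

Then

$$
\sum_ig(i,x_i)\le2\lambda k,
\qquad
\sum_{i:\,x_i\ne y_i}\bigl(g(i,x_i)+g(i,y_i)\bigr)\ge S_\tau(x,y). \tag{5}
$$

*Sampling a box.* Draw independent thresholds $\theta_1,\dots,\theta_n$ uniformly from $[0,1]$. Let $I=\{i:g(i,x_i)\ge\theta_i\}$, and define

$$
D_i=
\begin{cases}
\{x_i\}&i\in I,\\
\{\sigma:g(i,\sigma)<\theta_i\}&i\notin I.
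\end{cases}
$$

This box contains $x$. At a position with $y_i\ne x_i$, it excludes $y_i$ exactly when $\theta_i\le\max\{g(i,x_i),g(i,y_i)\}$. Independence, (5) and concavity give

$$
\Pr_\theta[y\notin D]\ge1-e^{-S_\tau(x,y)/2}\ge(1-e^{-1/2})\min\{1,S_\tau(x,y)\}.
$$

If $|I|>200\lambda k$, replace $D$ by $\Sigma^n$. By (5) and Markov's inequality, this happens with probability at most $0.01$. Call the resulting box $D(x,\tau,\theta)$. For $f(y)\ne f(x)$, assumption (4) gives

$$
\Pr_{\tau\sim\mu_x,\,\theta}[y\notin D(x,\tau,\theta)]\ge\frac{1-e^{-1/2}}6-0.01>0.055.
$$

*Fixing the thresholds.* Draw a list of $J=50000L$ independent threshold vectors. For a fixed pair $x,y$ of different colors, consider the exclusion probability when $\theta$ is uniform on this list. By Hoeffding's inequality, it falls below $0.05$ with probability at most $e^{-2J(0.005)^2}=e^{-2.5L}$.

There are at most $|\Sigma|^{2n}\le e^{2L}$ pairs, so one list works for all of them. Let $\alpha_x$ be the law of $D(x,\tau,\theta)$ with $\tau\sim\mu_x$ and $\theta$ uniform on that list.

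*Counting boxes.* Apart from $\Sigma^n$, a box is determined by $\tau$, the numbers $Z_j$, the threshold vector, and the literals $(i,x_i)$ with $i\in I$. The number of boxes is therefore at most

$$
1+|\mathcal T|\,(L+1)^{2k}\,J\,(L+1)^{200\lambda k}.
$$

*Nestedness.* If $\mu_x$ is a point mass, then $g$ is fixed once $x$ is fixed. The set $D_i$ grows with $\theta_i$, and adding $\Sigma$ to this chain keeps it a chain. For $|\Sigma|=2$, nestedness is automatic. ∎

### D.2 Upper bounds on rank

**Proof of Theorem 5(1).** If $T=0$, the function is constant. If $T>n$, use $\mathrm{rk}(f)\le n$. Assume therefore that $1\le T\le n$, and set $m=\lceil4/\varepsilon^2\rceil$.

A head output is the expectation of a random value vector of norm at most one. The average of $m$ independent samples has expected squared error at most $1/m$. Hence some average of $m$ value vectors lies within $\varepsilon/2$ of the output.

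For each $x$, choose such an average at every head and step. This defines an $(\varepsilon/2)$-run $\tau(x)$. Given the history, a head has at most $L+T\le2L$ possible value vectors across all prompts. Thus $\mathcal T=\{\tau(x):x\in\Sigma^n\}$ has size at most $(2L)^{mTH}$.

Set $\lambda=4/\varepsilon$, and suppose that $S_{\tau(x)}(x,y)\le1$. By Lemma 2, at every history of $\tau(x)$, the exact head outputs on $x$ and $y$ differ by at most $2/\lambda=\varepsilon/2$. Therefore $\tau(x)$ is also an $\varepsilon$-run on $y$, and $f(y)=f(x)$.

It follows that (4) holds with $\mu_x$ concentrated on $\tau(x)$. Lemma 13 gives a nested system with $\log M=O(TH\varepsilon^{-2}\log L)$. Apply Theorem 3. ∎

**Proof of Theorem 6.** Take $\mathcal T=\Gamma^T$ and $\lambda=2\Lambda$. Let $\mu_x$ be the law of the token sequence on $x$.

Fix $x,y$ with $f(x)\ne f(y)$. Couple their runs, using a maximal coupling of the next tokens as long as the histories agree. Both answers are correct with probability at least $1/3$, so the runs diverge with at least that probability.

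Let $\tau$ be the run on $x$. At its history before step $t$, let $\delta_t$ be the total variation distance between the next-token laws for prompts $x$ and $y$. Smoothness and Lemma 2 give

$$
\sum_t\delta_t\le S_\tau(x,y).
$$

Let $E_t$ be the event $\delta_1+\cdots+\delta_t\le1$. It is determined before step $t$. The probability that $E_t$ holds and the first divergence occurs at step $t$ is therefore at most $\mathbb E[\delta_t\mathbf 1_{E_t}]$. Moreover,

$$
\sum_t\delta_t\mathbf 1_{E_t}\le\min\{1,S_\tau(x,y)\}.
$$

If some $E_t$ fails, then $S_\tau(x,y)>1$. Consequently,

$$
\tfrac13\le\mathbb E\min\{1,S_\tau(x,y)\}+\Pr[S_\tau(x,y)>1]\le2\,\mathbb E\min\{1,S_\tau(x,y)\}.
$$

This is (4). The alphabet is Boolean, so Lemma 13 and Theorem 3 apply. ∎

**Proof of Proposition 7.** Put $q=\lceil8/\varepsilon\rceil$. If $n\le q$, read the whole input. Otherwise, take an $(\varepsilon/2)$-net of the unit ball of $\mathbb R^d$ with at most $(1+4/\varepsilon)^d$ points. Round all head outputs to this net. Across all inputs, the rounded runs use at most $TH(1+4/\varepsilon)^{dHT}$ pairs of a history and a head.

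For each pair, find the $q$ heaviest true literals. This takes $q$ assignment queries: order the literals by decreasing weight, and move each literal to the end once it is found. The inputs consistent with all the answers form a box $R$.

Let $x,y\in R$ differ at one position. For any of the pairs, each of the two literals at that position is no heavier than any of the $q$ literals found. Each therefore has weight at most $W(x)/q$. By Lemma 2, the head outputs differ by at most $4/q\le\varepsilon/2$.

The rounded run on $x$ is thus an $\varepsilon$-run on $y$, so $f(x)=f(y)$. A box is connected by single-letter changes, so $f$ is constant on $R$. ∎

### D.3 Constructing decoders

Assign to each literal $\ell$ a vector $v(\ell)$ of norm at most one. A *plan* is a finite rooted tree whose leaves carry answers. Each internal node $s$ assigns a nonzero integer *priority* $\rho_s(\ell)$ to every literal.

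The *ideal reading* at $s$ on $x$ is the average of $v(\ell)$ over the true literals of largest priority, provided that this priority is positive. Otherwise it is zero. Each internal node also has a rule that maps a reading to a child.

**Lemma 14.** *Suppose a plan of depth at most $T$ answers $f(x)$ whenever all readings are within $1/3$ of their ideal values. Then a one-head decoder computes $f$ in $T$ steps with tolerance $1/4$.*

**Proof.** Embed literals and nodes as distinct standard basis vectors $\mathbf e_\ell$ and $\mathbf e_s$. The vectors $v(\ell)$ span at most $L$ dimensions, so we may place them in the same space. The thought is the vector of the current node. Set

$$
K=I,\qquad Q\mathbf e_s=\beta\sum_\ell\rho_s(\ell)\mathbf e_\ell,\qquad V\mathbf e_\ell=v(\ell),\qquad V\mathbf e_s=0,
$$

with $Q$ zero on leaves and literals. Thoughts then have score zero and value zero.

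As $\beta\to\infty$, the head output tends to the ideal reading. There are finitely many inputs and nodes, so one finite $\beta$ makes the error at most $1/12$ throughout. A further perturbation of size $1/4$ leaves total error at most $1/3$. The update map applies the current node's rule and leaves a leaf unchanged. ∎

**Proof of Theorem 5(2).** Take an optimal assignment-query tree, padded so that all leaves have the same depth. Set $v(\ell)=\mathbf e_\ell$. At each node, use distinct positive priorities that decrease along the query order.

The ideal reading is the basis vector of the query's answer. In any reading $a$ within $1/3$ of it, that coordinate lies in $[2/3,4/3]$, and every other coordinate is at most $1/3$. Lemma 14 therefore applies.

Given the current thought $c$, the coordinate of the child reached from $s$ by answer $\ell$ is

$$
\operatorname{ReLU}(3c_s+3a_\ell-4)-\operatorname{ReLU}(3c_s+3a_\ell-5).
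$$

This equals one for the correct child and zero for every other child. ∎

## Appendix E. Proofs of the Separations

Both lower bounds use an adversary of the kind used by Barceló et al. (2025). It maintains a partial assignment and answers each query with the first literal that is not already false. If that literal's variable is unassigned, the adversary makes the literal true. It may then assign further variables. Every completion of the partial assignment is consistent with all answers given so far.

**Proof of Theorem 9.** *The function.* Choose $G\in\mathbb F_2^{4m\times10m}$ such that every nonempty sum of distinct rows has Hamming weight greater than $m$. A uniformly random matrix fails with probability at most

$$
2^{4m}\,2^{10m\,h(1/10)}\,2^{-10m}<1,
$$

where $h$ is binary entropy and $h(1/10)<0.47$. Deleting any $m$ columns of $G$ leaves full row rank. Hence:

**(∗)** Any assignment to at most $m$ coordinates of $u\in\mathbb F_2^{10m}$ can be completed so that $Gu$ equals any prescribed vector.

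There are $m$ players. Player $j$ has a key $u_j$ of $10m$ input bits, and its *mask* is $Gu_j$. Each pair of players shares a block of $4m$ input bits, indexed by offsets in $[4m]$. In this block, $0$ favors the player with the smaller index and $1$ favors the other player. The number of variables is

$$
10m^2+4m\binom m2=2m^3+8m^2.
$$

A player *wins* if both of the following hold:

- Its mask has at most $m$ ones.
- In each of its blocks, every bit at an offset where its mask is zero favors it.

Let $f=1$ exactly when some player wins. At least three quarters of the bits in each of a winner's blocks favor it. In particular, there is at most one winner.

*The decoder.* We give a plan for Lemma 14, with $v(i,0)=(1,0)$ and $v(i,1)=(0,1)$. Assigning priority $1$ to both literals at each position of a set, and $-1$ elsewhere, reads the frequencies of zeros and ones in that set. An error of norm $1/3$ changes the sum or difference of the two coordinates by at most $\sqrt2/3<1/2$.

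1. Start with candidate $1$. For $j=2,\dots,m$, read the block shared by the candidate and $j$. Keep the player whose bit has the larger estimated frequency. A winner has a frequency advantage of at least $1/2$, so it becomes the final candidate if it exists.
2. Read the final candidate's key, one bit per step. If its mask has more than $m$ ones, answer $0$.
3. Give priority $1$ to the literals in the candidate's blocks that are unfavorable to it at offsets where its mask is zero. Give all other literals priority $-1$. The coordinates of the ideal reading sum to $0$ if the candidate wins and to $1$ otherwise. Compare the sum with $1/2$.

This takes at most $(m-1)+10m+1=11m$ steps.

*The rank.* All players start as active. When the adversary assigns a variable in order to answer a query, it charges the owner of that key bit, or both owners of that block bit.

A player retires upon receiving $m$ charges. By (∗), the adversary can complete its key so that its mask is all ones, and it does so. It then sets every unassigned bit shared with an active player to favor that active player. Unassigned bits shared by two retired players are set arbitrarily.

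An active player has fewer than $m$ charges. Each of its assigned key bits, and each assigned block bit unfavorable to it, accounts for one of them.

After fewer than $m^2/2$ queries, there have been fewer than $m^2$ charges, so some player $j$ is active. Both answers remain possible:

- To obtain $f=0$, use (∗) to give every active player the all-ones mask.
- To obtain $f=1$, use (∗) to make $j$'s mask the indicator of the offsets of its assigned unfavorable bits. There are fewer than $m$ such offsets. Set all unassigned bits in its blocks to favor it.

Thus $\mathrm{rk}(f)\ge m^2/2$. ∎

**Proof of Proposition 10.** *The function.* For $m\ge2$, take *name blocks* $N_1,\dots,N_m$ of $3m$ bits each. Let $\mathcal P_j$ be the set of assignments to all name bits in which $N_j$ is all ones and every other name block contains at most one $1$. Add an ordered *pointer block* $P_j$ with one bit for each pattern in $\mathcal P_j$.

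Set $f=1$ if, for some $j$, the name bits form a pattern $\pi\in\mathcal P_j$ and the first $1$ in $P_j$ is the bit for $\pi$. The number of variables is

$$
n=3m^2+m(3m+1)^{m-1},
$$

so $m=\Theta(\log n/\log\log n)$.

*The decoder.* Give all literals in $N_j$ the value $\mathbf e_j$. Give each pointer literal its own basis vector, distinct from these. Any priority not specified below is $-1$.

1. Give priority $1$ to all literals asserting that a name bit is $1$. Choose $j\in[m]$ with the largest coordinate in the reading. If $f=1$, the correct coordinate is ideally above $3/4$ and every other one is below $1/4$, so the correct $j$ is chosen.
2. Use distinct positive priorities to find the first $1$ in $P_j$. If there is none, answer $0$. Otherwise, let $\pi$ be its pattern.
3. Give distinct positive priorities to the name literals contradicting $\pi$. The ideal reading is zero if the name bits equal $\pi$, and has norm one otherwise. Answer $1$ exactly in the first case.

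Every decision tolerates error $1/3$, and the answer $1$ is given only after verification. Lemma 14 gives a three-step decoder.

*The rank.* Whenever the adversary assigns a variable in $N_j\cup P_j$ to answer a query, it sets all other variables of $N_j\cup P_j$ to zero. Every assigned name block then contains at most one $1$.

After fewer than $m$ queries, some $N_j\cup P_j$ is untouched. Setting all remaining variables to zero gives $f=0$. Alternatively, set $N_j$ to all ones and the other remaining name bits to zero. The name bits now form a pattern in $\mathcal P_j$, and making $P_j$ point to it gives $f=1$. Hence $\mathrm{rk}(f)\ge m$. ∎
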